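# The topology of approximate solution sets of monotone vector variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set of ε-solutions, in the sense of Yang and Zheng, of a vector variational inequality in Banach spaces. Suppose that the feasible set is weakly compact and convex, the ordering cone is proper and has interior points, the mapping is norm continuous and monotone, and ε > 0. We prove that the ε-solution set is an absolute retract in the norm topology, hence contractible. If the feasible set is separable and infinite dimensional, the closure of the ε-solution set is homeomorphic to it. If the feasible set is finite dimensional, the relative interior of the ε-solution set is an open cell and the exact weak solution set is cellular. Weak compactness is essential. Given a bounded closed convex set that is not weakly compact and a finite simplicial complex, we construct a continuous affine monotone problem on a closed convex subset whose ε-solution sets, for all small ε > 0, have the complex as a homotopy retract.

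**Keywords** Vector variational inequality · Approximate solution · Gap function · Absolute retract · Weak compactness

**Mathematics Subject Classification (2020)** 49J40 · 90C29 · 47H05 · 54C55 · 57N20

## 1 Introduction

Vector variational inequalities describe first-order optimality in vector optimization and equilibrium in multicriteria traffic networks, see Ref. [8]. Since several criteria are traded against one another, such a problem typically has a continuum of solutions. The shape of this continuum is a basic question of the subject. It decides, for instance, whether one can pass continuously from one compromise to another.

The known answers for monotone problems concern connectedness. Path connectedness under strong monotonicity was obtained in Ref. [13], and monotone problems in Hilbert spaces were studied in Ref. [20]. In finite dimensions, a nonempty bounded weak solution set is connected; see Ref. [21] for affine mappings and Ref. [11] for continuous ones. Contractibility theorems exist in vector optimization, where an objective function is available, see Ref. [2]. For approximate solutions of vector equilibrium problems, connectedness has been proved under concavity assumptions on the bifunction, see Ref. [10]. Nonlinear monotone variational inequalities do not in general satisfy such assumptions.

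Yang and Zheng [19] introduced ε-solutions of vector variational inequalities in Banach spaces and gave necessary conditions and sufficient conditions for a point to be one. They also observed that, under cone convex-likeness, the weak problem is solvable exactly when one of its scalarizations is. Their conditions examine one point and one multiplier at a time.

In this paper, we describe the ε-solution set as a whole. Let the feasible set $A$ be weakly compact and convex, let the mapping be norm continuous and monotone with respect to a proper solid cone, and let $\varepsilon>0$. We prove the following.

- The ε-solution set is an absolute retract in the norm topology (Theorem 3.2). The spaces may be nonseparable and there may be infinitely many criteria. By contrast, the exact weak solution set can be norm disconnected even for a constant mapping with two criteria on a Hilbert space (Example 3.1).
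- If $A$ is separable and infinite dimensional, the closure of the ε-solution set is homeomorphic to $A$ (Theorem 3.3).
- If $A$ is finite dimensional, the relative interior of the ε-solution set is an open cell, and the exact weak solution set is cellular in the affine hull of $A$ (Theorem 3.4).

Conversely, every bounded closed convex set that is not weakly compact has closed convex subsets carrying monotone problems whose ε-solution sets have any prescribed finite complex as a homotopy retract (Theorem 3.5). This gives a characterization of weak compactness (Corollary 3.3).

Our main tool is a deformation that decreases a gap function. For smooth scalar problems in finite dimensions, descent properties of the gap function go back to Marcotte [14], and Hofbauer and Sandholm [12] used it as a Lyapunov function for best response dynamics. Theorem 3.1 uses an implicit step of these dynamics, which needs no derivatives. Lemma 3.2 adapts their perturbed dynamics to a saddle point over multipliers and test points. The converse uses Gossez's skew operator [9], simplices spanned by basic sequences as in Ref. [6], and an argument in the style of Dowker [7].

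## 2 Preliminaries

Let $X$ and $Y$ be real Banach spaces, and let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior and dual cone $C^+$. Throughout, $A\subset X$ is a nonempty bounded closed convex set of diameter $D$. The mapping $F:A\to L(X,Y)$ is continuous for the norm topologies and *monotone*, that is,

$$(F(x)-F(x'))(x-x')\in C\qquad\forall x,x'\in A.$$

Topological terms refer to the norm unless stated otherwise. We consider the problems

$$\text{(WVVI)}\qquad\text{find }x\in A\text{ such that }F(x)(A-x)\subset Y\setminus(-\operatorname{int}C),$$

$$\text{(VVI)}\qquad\text{find }x\in A\text{ such that }F(x)(A-x)\subset Y\setminus(-(C\setminus\{0\})).$$

Following Ref. [19], $x\in A$ is an *ε-solution* of either problem if the inclusion holds after $\varepsilon B_Y$ is added to its right-hand side. Here $B_Y$ is the closed unit ball.

Let $K$ be the weak\*-closed convex hull of $\{c\in C^+:\|c\|=1\}$. For $c\in K$, the mapping $F_c(x):=F(x)^*c\in X^*$ is monotone in the usual sense. Put

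$$g_c(x):=\sup_{z\in A}\langle F_c(x),x-z\rangle,\qquad g(x):=\min_{c\in K}g_c(x),$$

$$U_\varepsilon:=\{x\in A:g(x)<\varepsilon\},\qquad S_\varepsilon:=\{x\in A:g(x)\le\varepsilon\}.$$

The minimum exists because $c\mapsto g_c(x)$ is convex and weak\* lower semicontinuous. Both $g_c$ and $g$ are nonnegative and continuous, since

$$|g_c(x)-g_c(x')|\le D\|F(x)-F(x')\|+\|F(x')\|\,\|x-x'\|.$$

The next lemma is an exact form of the scalarization in [19, Propositions 3.1 and 3.2].

**Lemma 2.1** *For every $x\in A$,*

$$g(x)=\sup_{z\in A}\min_{c\in K}\langle F_c(x),x-z\rangle=\sup_{z\in A}d\big(F(x)(z-x),\,Y\setminus(-\operatorname{int}C)\big).\tag{1}$$

*The solution set of (WVVI) is $S_0$. For $\varepsilon>0$, the ε-solution set $E$ of either problem satisfies*

$$U_\varepsilon\subset E\subset S_\varepsilon.\tag{2}$$

*If $\dim Y<\infty$, the ε-solution set of (WVVI) equals $S_\varepsilon$.*

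*Proof* The first equality in (1) is the minimax theorem. Put $\mu(y):=\min_{c\in K}\langle c,y\rangle$. By the bipolar theorem, for $r\ge0$ we have $y+rB_Y\subset C$ if and only if $\mu(y)\ge r$. Hence $d(y,Y\setminus C)=\max\{\mu(y),0\}$. The sets

$$Y\setminus C\subset Y\setminus(C\setminus\{0\})\subset Y\setminus\operatorname{int}C$$

have the same closure, namely the last one. Taking $y=F(x)(x-z)$, and noting that $z=x$ gives $y=0$, we obtain the second equality, the description of $S_0$, and (2). The last assertion holds because distances to closed sets are attained in finite dimensions. □

We write AR and ANR for absolute retracts and absolute neighborhood retracts in the class of metric spaces, and $Q$ for the Hilbert cube. Two maps are *$\mathcal U$-close*, for an open cover $\mathcal U$, if at each point their values lie in a common member of $\mathcal U$. A homotopy is a *$\mathcal U$-homotopy* if each of its tracks lies in a member of $\mathcal U$. We will use the following known results.

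**Proposition 2.1**

(i) (Troyanski [18]) *The closed linear span of a weakly compact set has an equivalent locally uniformly rotund norm $|\cdot|$. That is, $2|z|^2+2|z_k|^2-|z+z_k|^2\to0$ implies $z_k\to z$.*

(ii) (Dugundji, Hanner; see [15, Chapter 6]) *A relatively open subset of a convex set in a normed space is an ANR. A metric space $M$ is an ANR if, for every open cover $\mathcal U$, its identity is $\mathcal U$-homotopic to a map that factors through an ANR. A contractible ANR is an AR.*

(iii) (Keller, Klee, see [3]; Dobrowolski and Toruńczyk [5]) *A separable infinite-dimensional closed convex subset of a Banach space is homeomorphic to $Q$ if it is compact, and to $\ell_2$ if it is not locally compact.*

(iv) (Toruńczyk [16]) *A compact AR $M$ is homeomorphic to $Q$ if and only if any two maps $Q\to M$ can be uniformly approximated by maps with disjoint images.*

(v) (Toruńczyk [17]) *A complete separable AR $M$ is homeomorphic to $\ell_2$ if and only if, for every open cover $\mathcal U$, every map $f:\mathbb N\times Q\to M$ is $\mathcal U$-close to a map $f'$ for which the family $(f'(\{k\}\times Q))_k$ is discrete in $M$.*

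(vi) (Brown [4]) *The union of an increasing sequence of open subsets of $\mathbb R^n$, each homeomorphic to $\mathbb R^n$, is homeomorphic to $\mathbb R^n$.*

## 3 Main results

We first show, by regularization, that scalar problems can be solved approximately in a way that depends continuously on a parameter.

**Lemma 3.1** *Let $A$ be weakly compact, $P$ a metric space and $\delta:P\to(0,\infty)$ continuous. Let $G:P\times A\to X^*$ be separately continuous, with each $G(p,\cdot)$ monotone. Then there is a continuous map $\zeta:P\to A$ such that*

$$\langle G(p,\zeta(p)),\zeta(p)-w\rangle\le\delta(p)\qquad\forall p\in P,\ w\in A,$$

*and $\zeta(p)$ depends only on $G(p,\cdot)$ and $\delta(p)$.*

*Proof* Replacing $G$ by $G/\delta$, we may assume that $\delta\equiv1$. Take a norm as in Proposition 2.1(i) on the closed span of $A$. Let $\varphi$ be a positive multiple of its square with $\varphi\le1$ on $A$. For each $p$ there is $z\in A$ such that

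$$\langle G(p,z),z-w\rangle\le\varphi(w)-\varphi(z)\qquad\forall w\in A.\tag{3}$$

We recall the standard argument. The sets

$$M(w):=\{z\in A:\langle G(p,w),z-w\rangle\le\varphi(w)-\varphi(z)\}$$

are weakly compact. By monotonicity and convexity, every convex combination of $w_1,\dots,w_k$ lies in some $M(w_i)$. The KKM lemma gives a point $z$ common to all $M(w)$. Replacing $w$ by $z+s(w-z)$, dividing by $s$ and letting $s\downarrow0$ gives (3).

Let $z$ and $z'$ satisfy (3) for $p$ and $p'$, respectively. Take $w=(z+z')/2$ in both inequalities and add them. By the monotonicity of $G(p',\cdot)$,

$$\varphi(z)+\varphi(z')-2\varphi\Big(\frac{z+z'}2\Big)\le\frac12\langle G(p,z)-G(p',z'),z'-z\rangle\le\frac D2\|G(p,z)-G(p',z)\|.$$

Local uniform rotundity shows that (3) has a unique solution $\zeta(p)$, and that $\zeta(p')\to\zeta(p)$ as $p'\to p$. Finally, the right-hand side of (3) is at most 1. □

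The next theorem is the basis of the paper. The idea is to shrink the feasible set toward a point $x$ and to solve the problem on the smaller set.

**Theorem 3.1** *Let $A$ be weakly compact and $\eta>0$. There is a continuous map $H:A\times[0,2]\to A$ with the following properties.*

(i) *For $0\le t\le1$, we have $H(x,t)\in(1-t)x+tA$ and*

$$g(H(x,t))\le(1-t)g(x)+t\eta.\tag{4}$$

(ii) *For $1\le t\le2$, we have $g(H(x,t))\le\eta$.*

(iii) *The map $H(\cdot,2)$ is constant.*

*Proof* Let $(x,t)\in A\times(0,1]$ and choose $c\in K$ with $g_c(x)=g(x)$. Then $g_c(x')<g(x')+t'\eta/2$ for all $(x',t')$ near $(x,t)$. Since $g_c$ is convex in $c$, a locally finite partition of unity gives a norm continuous map $\gamma:A\times(0,1]\to K$ such that

$$g_{\gamma(x,t)}(x)<g(x)+t\eta/2.\tag{5}$$

Fix $c_0\in K$, and set $\gamma(x,t):=(2-t)\gamma(x,1)+(t-1)c_0$ for $1\le t\le2$.

Write $\tau:=\min\{t,1\}$. Apply Lemma 3.1 with $P=A\times(0,2]$ and

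$$G((x,t),z):=F_{\gamma(x,t)}((1-\tau)x+\tau z),\qquad\delta(x,t):=\tau\eta/2.$$

Define $H(x,0):=x$ and $H(x,t):=(1-\tau)x+\tau\zeta(x,t)$ for $t>0$. Since $\|H(x,t)-x\|\le tD$, the map $H$ is continuous also at $t=0$. At $t=2$, neither $G$ nor $\delta$ depends on $x$, which gives (iii).

Fix $(x,t)\in P$, and write $c=\gamma(x,t)$, $z=\zeta(x,t)$ and $x^+=H(x,t)$. Since $x^+-x=\tau(z-x)$, monotonicity gives

$$\langle F_c(x^+),x-z\rangle\le\langle F_c(x),x-z\rangle\le g_c(x).$$

Since $x^+-z=(1-\tau)(x-z)$, it follows that

$$\begin{aligned}g(x^+)\le g_c(x^+)&=(1-\tau)\langle F_c(x^+),x-z\rangle+\sup_{w\in A}\langle F_c(x^+),z-w\rangle\\&\le(1-\tau)g_c(x)+\tau\eta/2.\end{aligned}$$

This proves (ii) and, together with (5), also (4). □

**Theorem 3.2** *Let $A$ be weakly compact and $\varepsilon>0$. Every set $E$ satisfying (2) is an AR whose closure is $S_\varepsilon$. In particular, the ε-solution sets of (WVVI) and (VVI) are nonempty, contractible and locally contractible in the norm topology.*

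*Proof* Take $H$ from Theorem 3.1 with $\eta=\varepsilon/2$. Then

$$H(S_\varepsilon\times(0,2])\subset U_\varepsilon\subset E.$$

Also $E$ is nonempty, because it contains the value of $H(\cdot,2)$. Thus $H$ contracts $E$ within itself, and $U_\varepsilon$ is dense in $S_\varepsilon$.

Let $\mathcal U$ be an open cover of $E$, and put

$$\rho(x):=\tfrac12\min\Big\{1,\ \sup_{W\in\mathcal U}d(x,E\setminus W)\Big\},\qquad t(x):=\frac{\rho(x)}{4(D+1)},\qquad h(x):=H(x,t(x)).\tag{6}$$

The function $\rho$ is positive and 1-Lipschitz on $E$. The ball of $E$ with center $x$ and radius $\rho(x)$ lies in a member of $\mathcal U$. Moreover,

$$\|H(x,st(x))-x\|\le\rho(x)/4\qquad(0\le s\le1).$$

So the identity of $E$ is $\mathcal U$-homotopic to $h$, which factors through the ANR $U_\varepsilon$. Proposition 2.1(ii) completes the proof. □

The same deformation gives a global error bound and Lipschitz stability, with no strong monotonicity.

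**Corollary 3.1** *Let $A$ be weakly compact and $\varepsilon>0$. If $x\in A$ and $g(x)>\varepsilon$, then*

$$d(x,S_\varepsilon)\le D\Big(1-\frac{\varepsilon}{g(x)}\Big).$$

*If $F'$ is another continuous monotone mapping with $\|F(x)-F'(x)\|\le r$ on $A$, then the Hausdorff distance between the ε-solution sets for $F$ and $F'$ is at most $D^2r/\varepsilon$.*

*Proof* For $0<\eta<\varepsilon$, take $t=(g(x)-\varepsilon)/(g(x)-\eta)$ in (4). Then $H(x,t)\in S_\varepsilon$ and $\|H(x,t)-x\|\le tD$. Let $\eta\downarrow0$.

The gap functions of $F$ and $F'$ differ by at most $Dr$. Apply the first assertion to each mapping, and use the density statement in Theorem 3.2. □

In infinite dimensions we can identify the homeomorphism type.

**Theorem 3.3** *Let $A$ be weakly compact, separable and infinite dimensional. Then $S_\varepsilon$ is homeomorphic to $A$ for every $\varepsilon>0$. It is homeomorphic to $Q$ if $A$ is norm compact, and to $\ell_2$ otherwise.*

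*Proof* By Theorem 3.2, $S_\varepsilon$ is a complete separable AR. Let $H$ be as in the proof of that theorem.

First suppose that $A$ is compact, so that $A$ is homeomorphic to $Q$. Let $f_1,f_2:Q\to S_\varepsilon$ be continuous. For small $t>0$, the maps $H(f_i(\cdot),t)$ are uniformly close to $f_i$ and have compact images in $U_\varepsilon$. They can be approximated by maps into $A$ with disjoint images. Since $U_\varepsilon$ is open in $A$, sufficiently close approximations take their values in $U_\varepsilon$. Proposition 2.1(iv) applies.

Next suppose that $A$ is not compact. Every neighborhood in $A$ of one of its points contains a homothetic copy of $A$. Hence $A$ is not locally compact, and so it is homeomorphic to $\ell_2$. Let $\mathcal U$ be an open cover of $S_\varepsilon$, and let $f:\mathbb N\times Q\to S_\varepsilon$ be continuous. Define $\rho$, $t$ and $h$ by (6) with $E=S_\varepsilon$.

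We claim that the closure $Z$ of $h(S_\varepsilon)$ lies in $U_\varepsilon$. Suppose that $h(x_k)\to w$. Since $\rho(h(x_k))\le\frac54\rho(x_k)$ and $\rho(w)>0$, we have $\inf_kt(x_k)>0$. By (4), $g(h(x_k))\le\varepsilon-t(x_k)\varepsilon/2$. Thus $g(w)<\varepsilon$, as claimed.

For $w\in Z$, let $B_w\subset U_\varepsilon$ be an open ball of $A$ with center $w$ and radius at most $\rho(w)/10$. These balls, together with $A\setminus Z$, cover $A$. Apply Proposition 2.1(v) in $A$ to this cover and the map $h\circ f$. We obtain a map $f'$ whose family of images is discrete in $A$.

Fix $q\in\mathbb N\times Q$ and write $x=f(q)$. Since $h(x)\in Z$, the points $h(x)$ and $f'(q)$ lie in a common ball $B_w$. In particular, $f'(q)\in S_\varepsilon$. Furthermore,

$$\rho(w)\le\rho(x)+\rho(x)/4+\rho(w)/10,$$

so that $\rho(w)\le2\rho(x)$. Hence

$$\|f'(q)-x\|\le\rho(w)/5+\rho(x)/4<\rho(x).$$

Thus $f'$ is $\mathcal U$-close to $f$, and Proposition 2.1(v) applies to $S_\varepsilon$. □

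In finite dimensions, a contractible open set need not be a cell. To obtain cells we replace the homotopy $H$ by a homeomorphism.

**Lemma 3.2** *Let $A\subset X=\mathbb R^n$ with $0\in\operatorname{int}A$. Let $0\le\alpha<\beta$ and $\lambda_0>1$. There are $\lambda\in(1,\lambda_0)$ and a homeomorphism $h$ of $\mathbb R^n$ that fixes $S_\alpha$ pointwise and satisfies*

$$h(A)\subset U_\beta,\qquad h(\lambda A)\subset\lambda U_\beta.$$

*Proof* Put $\delta:=(\beta-\alpha)/3$. By the compactness of $A$, there are $c_1,\dots,c_m\in K$ with $\min_ig_{c_i}<g+\delta/2$ on $A$. For $\lambda>1$ and a smooth probability density $\theta$ supported sufficiently near 0, the mappings

$$G_i(x):=\int F_{c_i}(x/\lambda^2-y)\,\theta(y)\,dy$$

are smooth and monotone on a convex neighborhood of $\lambda A$.

Let $\Delta_m$ be the standard simplex and $|\cdot|$ the Euclidean norm. For $\kappa>0$, put

$$\Phi(x,\xi,z):=\sum_{i=1}^m\xi_i\langle G_i(x),x-z\rangle+\kappa|\xi|^2-\kappa|z|^2,\qquad\psi(x):=\min_{\xi\in\Delta_m}\max_{z\in A}\Phi(x,\xi,z).$$

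By uniform continuity, we can choose $\lambda\in(1,\lambda_0)$, $\theta$ and $\kappa\in(0,\delta)$ so that

$$|\psi(x)-g(x)|<\delta\quad(x\in A),\qquad|\psi(x)-g(x/\lambda)|<\delta\quad(x\in\lambda A).\tag{7}$$

The function $\Phi$ is strongly convex in $\xi$ and strongly concave in $z$. So its saddle point $(\xi(x),z(x))$ is unique and Lipschitz in $x\in\lambda A$. By Danskin's formula, $\psi$ is $C^1$ and $\nabla\psi(x)=\nabla_x\Phi(x,\xi(x),z(x))$. Write $v=z(x)-x$. Since the Jacobians $G_i'(x)$ are positive semidefinite,

$$\langle\nabla\psi(x),v\rangle=-\sum_i\xi_i(x)\langle G_i'(x)v,v\rangle+\sum_i\xi_i(x)\langle G_i(x),v\rangle\le-\psi(x)+\kappa.\tag{8}$$

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to 0 on $(-\infty,\alpha+\delta]$ and to 1 on $[\alpha+2\delta,\infty)$. Let $\pi$ be the Euclidean projection onto $\lambda A$. The equation

$$\dot x=\chi(\psi(\pi x))\,(z(\pi x)-x)$$

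has a locally Lipschitz right-hand side of linear growth. It therefore generates a flow of homeomorphisms $h_T$ of $\mathbb R^n$. For $T\ge0$, the point $h_T(x)$ is a convex combination of $x$ and a point of $A$. Hence both $A$ and $\lambda A$ are forward invariant.

By (8), $\psi$ does not increase along trajectories in $\lambda A$, and it decreases at rate at least $\delta$ while $\psi\ge\alpha+2\delta$. So $\psi\circ h_T\le\alpha+2\delta$ on $\lambda A$ for large $T$. Set $h:=h_T$. The two inclusions follow from (7). Also by (7), $\chi\circ\psi$ vanishes on $S_\alpha$, so $h$ fixes $S_\alpha$. □

Recall that a compact subset of $\mathbb R^n$ is *cellular* if each of its neighborhoods contains a closed topological $n$-ball having the set in its interior.

**Theorem 3.4** *Let $A$ have finite dimension $n\ge1$, and take interiors in its affine hull.*

(i) *For $\varepsilon>0$, the interior of the ε-solution set of either problem is homeomorphic to $\mathbb R^n$ and is dense in $S_\varepsilon$.*

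(ii) *The solution set $S_0$ of (WVVI) is nonempty and cellular in the affine hull of $A$.*

*Proof* After a translation, and after restricting each $F(x)$ to the span of $A$, we may assume that $X=\mathbb R^n$ and $0\in\operatorname{int}A$.

(i) Put $W:=U_\varepsilon\cap\operatorname{int}A$. This open set is dense in $U_\varepsilon$, and hence in $S_\varepsilon$.

We show that $\operatorname{int}S_\varepsilon=W$. Let $x\in\operatorname{int}A$ with $g(x)=\varepsilon$. By (1), there is $z\in A$ with $\langle F_c(x),x-z\rangle\ge\varepsilon$ for all $c\in K$. For small $s>0$, the point $x_s:=x+s(x-z)$ belongs to $A$. By monotonicity,

$$\langle F_c(x_s),x_s-z\rangle\ge(1+s)\langle F_c(x),x-z\rangle\ge(1+s)\varepsilon\qquad\forall c\in K.$$

Thus $x_s\notin S_\varepsilon$, and so $x\notin\operatorname{int}S_\varepsilon$. By (2), $W$ is also the interior of either ε-solution set.

Take $0<\alpha_1<\alpha_2<\cdots$ tending to $\varepsilon$. Let $h_k$ be given by Lemma 3.2 for $\alpha_k<\alpha_{k+1}$. Then $h_k(\operatorname{int}A)$ is an open $n$-cell, and

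$$S_{\alpha_k}\cap\operatorname{int}A\subset h_k(\operatorname{int}A)\subset U_{\alpha_{k+1}}\cap\operatorname{int}A.$$

These cells increase to $W$, so Proposition 2.1(vi) applies.

(ii) The compact sets $S_\beta$, $\beta>0$, are nonempty and have intersection $S_0$. Hence $S_0\ne\emptyset$. Given a neighborhood $O$ of $S_0$, there are $\beta>0$ and $\lambda_0>1$ such that $\lambda U_\beta\subset O$ for $1<\lambda<\lambda_0$. Apply Lemma 3.2 with $\alpha=0$. Since $S_0\subset\operatorname{int}(\lambda A)$ and $h$ fixes $S_0$, the ball $h(\lambda A)\subset O$ contains $S_0$ in its interior. □

**Corollary 3.2** *Let $A$ be norm compact. Then $S_0$ is the intersection of a decreasing sequence of compact ARs. If $S_0$ is a neighborhood retract of $A$, it is contractible. This is the case when $X$ and $Y$ are finite dimensional and $A$, $C$ and $F$ are semialgebraic.*

*Proof* We have $S_0=\bigcap_kS_{1/k}$. By compactness, each neighborhood of $S_0$ in $A$ contains some $S_{1/k}$, and a retract of a contractible space is contractible. In the last case, $S_0$ is compact and semialgebraic. It is therefore triangulable, and so it is an ANR. □

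The following example shows that Theorem 3.2 fails for $\varepsilon=0$.

**Example 3.1** Let $Z$ be a Banach space. Let $\Gamma\subset[0,1]\times Z$ be weakly compact, with nonempty convex sections $\Gamma_t$ for all $t\in[0,1]$. Put $X=\mathbb R^2\times Z$, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $F(x)$ be the projection onto $\mathbb R^2$ for every $x$, and let

$$A:=\overline{\operatorname{co}}\,\{(t,(1-t)^2,z):(t,z)\in\Gamma\}.$$

This set is weakly compact by Krein's theorem. By Lemma 2.1, $S_0$ is the union of the faces of $A$ on which some $c\in\mathbb R^2_+\setminus\{0\}$ attains its minimum.

The function $c_1t+c_2(1-t)^2$ has exactly one minimizer $t\in[0,1]$, and every $t$ arises in this way. By the Krein–Milman theorem and Milman's converse, the corresponding face is $\{(t,(1-t)^2)\}\times\Gamma_t$. Thus $S_0$ is homeomorphic to $\Gamma$.

If $Z=\mathbb R$ and $\Gamma$ is the closure of the graph of $\sin(1/t)$, then $S_0$ is not path connected. Now let $Z=\ell_2$, with unit vectors $e_k$. Let $\Gamma$ be the graph of the weakly continuous curve with $z(0)=0$ and $z(1/k)=e_k$ that is affine on each interval $[1/(k+1),1/k]$. Since $\|z(t)\|\ge1/\sqrt2$ for $t>0$, the set $S_0$ is disconnected in norm.

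We now turn to sets that are not weakly compact. A space $P$ is a *homotopy retract* of $E$ if there are maps $P\to E\to P$ whose composition is homotopic to the identity.

**Theorem 3.5** *Let $A_0\subset X$ be bounded, closed and convex, but not weakly compact. Let $\Sigma$ be a simplicial complex with vertex set $\{1,\dots,m\}$ and realization $|\Sigma|\subset\Delta_m$. Let $Y=\mathbb R^m$ with the maximum norm, and let $C=\mathbb R^m_+$.*

*Then there are a nonempty closed convex set $A\subset A_0$ and a continuous affine monotone mapping $F:A\to L(X,Y)$ such that, for $0<\varepsilon<1/m$:*

(i) *$U_\varepsilon$ is homotopy equivalent to $|\Sigma|$;*

(ii) *$|\Sigma|$ is a homotopy retract of the ε-solution set of each of (WVVI) and (VVI).*

*Proof* Here $K=\Delta_m$. Let $\mathcal N$ be the family of nonempty subsets of $\{1,\dots,m\}$ that are not faces of $\Sigma$. If $\mathcal N=\emptyset$, take $A=A_0$ and $F=0$. Assume from now on that $\mathcal N\ne\emptyset$ and, after a translation, that $0\in A_0$.

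*Step 1: a basic sequence.* By the Eberlein–Šmulian theorem and [1, Theorem 1.5.6], $A_0$ contains a basic sequence $(v_j)$ without weak cluster points. Passing to a subsequence, we find $v^*\in X^*$ with $v^*(v_j)\ge1$ for all $j$. Dividing $v_j$ by $v^*(v_j)$, we may assume that $v^*(v_j)=1$, while still $v_j\in A_0$.

Compose $v^*$ with the tail projections of the basic sequence, and extend by the Hahn–Banach theorem. This gives a bounded sequence $(u_k^*)$ in $X^*$ with $u_k^*(v_j)=1$ for $j\ge k$ and $u_k^*(v_j)=0$ for $j<k$.

*Step 2: the problem.* Let $\Omega$ consist of all $\omega=(y,q,p)$ such that

- $y=(y^\sigma)_{\sigma\in\mathcal N}$, where $y^\sigma\in\Delta_m$ is supported in $\sigma$;
- $q\in\mathbb R_+^{\mathcal N}$, and $p\in\ell_1$ is nonnegative;
- $\sum_\sigma q_\sigma=\sum_kp_k\le1$.

List the coordinates of $(y,q)$ as $w_1,\dots,w_d$, and put

$$x(\omega):=\frac1{|\mathcal N|+2}\Big(\sum_{j=1}^dw_jv_j+\sum_{k\ge1}p_kv_{d+k}\Big),\qquad A:=x(\Omega).$$

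The coefficients of $x(\omega)$ are nonnegative with sum at most 1, so $A$ is a convex subset of $A_0$.

Suppose that $x(\omega_k)$ converges in norm. Then the coefficients converge individually to those of the limit. Applying $v^*$ shows that their sums converge to the sum for the limit. By nonnegativity, they converge in $\ell_1$. Hence $A$ is closed, and $\omega\mapsto x(\omega)$ is an affine homeomorphism from $\Omega\subset\mathbb R^d\times\ell_1$ onto $A$.

For $c\in\Delta_m$, consider the skew bilinear form

$$b_c(\omega,\omega'):=\sum_{\sigma\in\mathcal N}\big(q'_\sigma\langle c,y^\sigma\rangle-q_\sigma\langle c,y'^\sigma\rangle\big)+\sum_{k,l\ge1}\operatorname{sgn}(l-k)\,p_kp'_l.$$

It is affine in $c$. The functionals $u_j^*-u_{j+1}^*$ recover the individual coefficients. The functional $u^*_{d+k}+u^*_{d+k+1}-u^*_{d+1}$ vanishes on $v_1,\dots,v_d$ and takes the value $\operatorname{sgn}(l-k)$ at $v_{d+l}$. These functionals are uniformly bounded. Hence there is $F(x(\omega))\in L(X,\mathbb R^m)$, depending linearly and boundedly on $\omega$, such that

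$$\langle F_c(x(\omega)),x(\omega')\rangle=-b_c(\omega,\omega')\qquad\forall c\in\Delta_m,\ \omega,\omega'\in\Omega.$$

This $F$ is continuous and affine on $A$. It is monotone because each $b_c$ is skew.

*Step 3: the gap functions.* We have $g_c(x(\omega))=\sup_{\omega'\in\Omega}b_c(\omega,\omega')$. Also

$$\sup_l\sum_k\operatorname{sgn}(l-k)p_k=\sum_kp_k=\sum_\sigma q_\sigma.$$

Maximizing over $y'$ and over $(q',p')$ separately gives

$$g_c(x(\omega))=\max_{\sigma\in\mathcal N}\langle c,y^\sigma\rangle+\sum_{\sigma\in\mathcal N}q_\sigma\Big(1-\min_{i\in\sigma}c_i\Big).$$

This is jointly continuous, and convex in each of $c$ and $\omega$. Its minimum over $\omega$ is $\max_{\sigma\in\mathcal N}\min_{i\in\sigma}c_i$.

Let $0<\varepsilon<1/m$. The open set

$$O_\varepsilon:=\{(x,c)\in A\times\Delta_m:g_c(x)<\varepsilon\}$$

has convex sections in both variables. Its projections are $U_\varepsilon$ and

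$$V_\varepsilon:=\big\{c\in\Delta_m:\{i:c_i\ge\varepsilon\}\in\Sigma\big\}.$$

*Step 4: the homotopy types.* Partitions of unity give continuous maps $\gamma_\varepsilon:U_\varepsilon\to V_\varepsilon$ and $\xi_\varepsilon:V_\varepsilon\to U_\varepsilon$ with $(x,\gamma_\varepsilon(x))\in O_\varepsilon$ and $(\xi_\varepsilon(c),c)\in O_\varepsilon$. The points $x$ and $\xi_\varepsilon\gamma_\varepsilon(x)$ lie in a common section of $O_\varepsilon$, and so do $c$ and $\gamma_\varepsilon\xi_\varepsilon(c)$. Linear homotopies show that the two maps are homotopy inverses.

For $c\in V_\varepsilon$, define

$$r_\varepsilon(c):=\frac{((c_i-\varepsilon)_+)_{i=1}^m}{\sum_i(c_i-\varepsilon)_+}\in|\Sigma|.$$

The denominator is positive because $\varepsilon<1/m$. Along the segment from $c$ to $r_\varepsilon(c)$, coordinates smaller than $\varepsilon$ do not increase. So the segment stays in $V_\varepsilon$, and it stays in $|\Sigma|$ if $c\in|\Sigma|$. Thus $r_\varepsilon$ is a homotopy inverse of the inclusion $|\Sigma|\subset V_\varepsilon$. This proves (i).

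For (ii), let $E$ be either ε-solution set and choose $\varepsilon<\varepsilon'<1/m$. By (2), $U_\varepsilon\subset E\subset U_{\varepsilon'}$. For $c\in|\Sigma|$, both $c$ and $\gamma_{\varepsilon'}\xi_\varepsilon(c)$ lie in the section of $O_{\varepsilon'}$ over $\xi_\varepsilon(c)$. Hence the composition of $\xi_\varepsilon:|\Sigma|\to E$ with $r_{\varepsilon'}\gamma_{\varepsilon'}:E\to|\Sigma|$ is homotopic to the identity. □

Combining Theorem 3.2 with Theorem 3.5 for the complex consisting of two points, we obtain the following characterization.

**Corollary 3.3** *Let $A_0\subset X$ be nonempty, bounded, closed and convex. Let $Y=\mathbb R^2$ with the maximum norm and $C=\mathbb R^2_+$. The following statements are equivalent.*

(i) *$A_0$ is weakly compact.*

(ii) *For every nonempty closed convex $A\subset A_0$, every continuous monotone $F:A\to L(X,Y)$ and every $\varepsilon>0$, the ε-solution set of (WVVI) is an AR.*

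(iii) *For all such $A$, $F$ and $\varepsilon$, this set is connected whenever it is nonempty.*

*Remark* In Theorem 3.5, the mapping $F$ is defined only on $A$; no monotone extension to $X$ is asserted. We have not decided whether $S_\varepsilon$ is itself a closed ball when $A$ is finite dimensional. For nonseparable weakly compact $A$, we have proved that $S_\varepsilon$ is an AR but have not identified its homeomorphism type.
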